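# ON THE LARGEST GAIN FROM RELAXING THE METHOD OF OPTIMAL BASIC DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Method of Optimal Basic Descent (greedy coordinate descent) with a relaxation parameter $\beta\in(0,2)$ is considered for consistent linear systems of rank $n$. Let $q(\beta)$ be its asymptotic convergence factor for the worst right-hand side. It is proved that the gain $(1-q(\beta))/(1-q(1))$ never exceeds $(80/(2-\beta)^2)^n$, and that for every fixed $\beta\ne1$ it can reach $(4/(2-\beta)^2-o(1))^n$. The examples are singular systems with very many columns. For them $q(\beta)$ is bounded away from $1$ independently of $n$, while $q(1)$ is exponentially close to $1$. The limit on the gain also holds for nonstationary parameters in $(0,\beta]$.

*AMS Mathematics Subject Classification (2020):* 65F10

*Key words and phrases:* iterative method, greedy relaxation, convergence factor.

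## 1. Introduction

Let

$$(1)\quad Ax=b$$

be a consistent real system, whose matrix may be singular or rectangular. Pospelov's Method of Optimal Basic Descent, [11], chooses in each step the given direction along which the Euclidean norm of the residual can be reduced most. The same recursion is known as the Gauss–Southwell method and as matching pursuit.

Herceg and Krejić, [4], multiplied the step by a constant or nonstationary parameter from $(0,2)$. They stated an estimate $\|x^k-x^\infty\|\le Cq^k$ and observed a considerable acceleration in experiments. We ask how much the factor $q$ can be improved in this way.

The general estimates do not answer this question. Those of Griebel and Oswald, [3], and Frommer and Szyld, [1], are best for the unrelaxed method. The rate of the unrelaxed method is studied in [8], [10] and [12], with lower bounds for particular examples in [8] and [12]. Its sharp sublinear rate in infinite dimension is found in [7]. For cyclic relaxation the classical picture is different. Young, [13], proved a square-root law for consistently ordered matrices. Kahan's determinant argument, [6], shows that in dimension $n$ the factor per single relaxation is at least $|1-\beta|^{1/n}$.

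We show that neither a square-root law nor Kahan's bound limits the asymptotic factor of the greedy method. For every $\beta\in(0,2)$, $\beta\neq1$, we construct systems of rank $n$ on which the relaxed method converges, for all consistent right-hand sides, with a factor independent of $n$. The worst-case factor of the unrelaxed method on the same systems is exponentially close to $1$. A lower bound, valid for every system, shows that the base of this exponential is best possible up to a factor $20$.

The examples are singular, they have very many columns, and the constant $C$ is very large. These restrictions are discussed at the end of the paper.

## 2. The Relaxed Method and Its Convergence Factor

Let $\{w_j\}$ be a finite set of vectors with $Aw_j\ne0$. The method of [4] is

$$(2)\quad x^0=0,\qquad x^{k+1}=x^k+\beta_k\frac{(r^k,Aw_{j_k})}{\|Aw_{j_k}\|^2}\,w_{j_k},\qquad r^k=b-Ax^k,$$

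where $j_k$ maximizes $|(r^k,Aw_j)|/\|Aw_j\|$. Denote by $G$ the set of vectors $\pm Aw_j/\|Aw_j\|$ and by $V$ its span. We call $n=\dim V$ the *rank* and assume that $b\in V$. With $c(r)=\max_{g\in G}(r,g)$, the residuals satisfy

$$(3)\quad r^{k+1}=r^k-\beta_kc_kg^k,\qquad g^k\in G,\qquad c_k=(r^k,g^k)=c(r^k).$$

Any sequence in $V$ satisfying (3), with arbitrary choices in case of ties, is called a *trajectory*. This definition makes sense for every compact symmetric set $G$ of unit vectors. Put

$$\tau=\min\{c(r):r\in V,\ \|r\|=1\}>0,\qquad \Lambda(\beta)=\frac2{2-\beta}.$$

From (3) we get

$$(4)\quad \|r^{k+1}\|^2=\|r^k\|^2-\beta_k(2-\beta_k)c_k^2 .$$

Hence, for $0<\beta_k\le\beta<2$ and $r^k\neq0$,

$$(5)\quad \|r^{k+1}\|\le\|r^k\|-\frac{\beta_kc_k^2}{\Lambda(\beta)\|r^k\|}.$$

The *convergence factor* $q(\beta)$ is the infimum of those $q>0$ for which there is a $C$ such that $\|r^k\|\le Cq^k\|r^0\|$ on all trajectories with $\beta_k\equiv\beta$. The errors $\|x^k-x^\infty\|$ give the same factor, because $\|r^k\|\le\|A\|\,\|x^k-x^\infty\|$ and the steps in (2) are bounded by a multiple of $\|r^k\|$.

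The following known estimate is a consequence of (4). For the left inequality take $r^0\in G$.

**Theorem 1.** (cf. [11], [4], [3]) *For $0<\beta<2$,*

$$|1-\beta|\le q(\beta)\le\sqrt{1-\beta(2-\beta)\tau^2}.$$

We shall estimate the largest gain

$$S_n(\beta)=\sup\frac{1-q(\beta)}{1-q(1)},$$

where the supremum is taken over all finite sets $G$ of rank $n$.

Up to an isometry, every finite set $G=\{\pm g_j\}$ of unit vectors occurs for each of the three choices of $\{w_j\}$ in [4]. Indeed, let $B$ be the Gram matrix of the $g_j$. For the coordinate vectors take $A=B^{1/2}$, and for the columns or rows of $A$ take $A=B^{1/4}$. In each case the vectors $Aw_j$ have the Gram matrix $B$ and span the range of $A$.

## 3. A Lower Bound for Stationary and Nonstationary Modifications

We begin with a lemma of the invariant cone type. In this section $\Lambda=\Lambda(\beta)$, and throughout the paper $t_+=\max\{t,0\}$.

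**Lemma 1.** *Let $P$ be an orthogonal projector with $\|Pg\|\le t$ for all $g\in G$, and let $0<\mu<\nu<1$. Consider a trajectory with $0<\beta_k\le\beta<2$ such that*

$$(6)\quad \mu c_k\ge\Lambda\|Pg^k\|\,\|r^k\|\quad\text{whenever}\quad\|Pr^k\|\le\nu\|r^k\|.$$

*If $D_0=\|Pr^0\|-\mu\|r^0\|>0$, then*

$$\|r^k\|\ge D_0\Big(1-\frac{\Lambda t^2}{2\mu(\nu-\mu)}\Big)_+^k .$$

*Proof.* We may assume that the expression in parentheses is positive. Put $D_k=\|Pr^k\|-\mu\|r^k\|$ and suppose that $D_k>0$. By (3) and (5),

$$D_{k+1}-D_k\ge\beta_kc_k\Big(\frac{\mu c_k}{\Lambda\|r^k\|}-\|Pg^k\|\Big).$$

If $\|Pr^k\|\le\nu\|r^k\|$, the right side is nonnegative by (6). Otherwise $\|r^k\|<D_k/(\nu-\mu)$, and minimization over $c_k$ shows that the right side is at least $-\Lambda t^2\|r^k\|/(2\mu)$. In both cases

$$D_{k+1}\ge\Big(1-\frac{\Lambda t^2}{2\mu(\nu-\mu)}\Big)D_k.$$

Since $\|r^k\|\ge D_k$, the lemma follows by induction. ∎

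**Theorem 2.** *For every $G$ of rank $n$ and every $\beta\in(0,2)$ there is a unit vector $b\in V$ such that all trajectories with $r^0=b$ and $0<\beta_k\le\beta$ satisfy*

$$\|r^k\|\ge\tfrac12\big(1-4\Lambda(20\Lambda^2)^{n-1}\tau^2\big)_+^k .$$

*Consequently, $S_n(\beta)\le(20\Lambda^2)^n$.*

*Proof.* Choose an orthonormal base $u_1,\dots,u_n$ of $V$ so that $u_i$ minimizes $c$ among the unit vectors orthogonal to $u_1,\dots,u_{i-1}$. Put $\tau_i=c(u_i)$ and $t_i^2=\tau_1^2+\dots+\tau_i^2$.

Let $l$ be the first index with $\tau_{l+1}^2\ge19\Lambda^2t_l^2$, and let $l=n$ if there is none. As $\Lambda>1$, we have $t_l^2\le(20\Lambda^2)^{n-1}\tau^2$. The projector $P$ onto the span of $u_1,\dots,u_l$ satisfies $\|Pg\|\le t_l$ on $G$.

If $r\ne0$ and $\|Pr\|\le\frac34\|r\|$, then $l<n$ and

$$c(r)\ge\tau_{l+1}\|r-Pr\|-t_l\|Pr\|\ge\frac{\sqrt{133}\,\Lambda-3}{4}\,t_l\|r\|\ge2\Lambda t_l\|r\|.$$

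So Lemma 1 applies with $\mu=\frac12$, $\nu=\frac34$ and $r^0=u_1$, which gives the first assertion. The second follows from it, because $1-q(1)\ge\tau^2/2$ by Theorem 1. ∎

**Remark.** The parameters in Theorem 2 may be chosen with full knowledge of the system. The nonstationary rule of [4] for strictly diagonally dominant matrices is covered as well. In the notation of that paper, with $0\le\alpha<\alpha_0$, it gives $\beta_k\le2-\omega(1-\alpha/\alpha_0)$.

## 4. Construction of the Example

Fix $\beta\in(0,2)$ and $0<\varepsilon<\min\{\beta,2-\beta\}$. Put $\Lambda=\Lambda(\beta)$ and $\Lambda_+=\Lambda(\beta+\varepsilon/2)$, and fix two angles with

$$\arcsin(1/\Lambda)<\psi_0<\theta_1<\pi/2.$$

Let $\eta>0$ be sufficiently small, depending only on these data, and put

$$(7)\quad \gamma=\eta^4,\quad\alpha=\eta^5,\quad\Gamma=(1-\eta^{11})\Lambda,\quad\delta=\eta^{12},\quad\xi=\eta^{24},\quad\theta_0=\frac\pi2-\alpha .$$

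Let $J\geq 2$ be the least integer with $\Gamma^{-J}\le\xi^4$. For large $n$ put $d=\lceil4\xi^{-2}\ln n\rceil$ and $L=n-d$, and assume that $L\ge J+2$. Define

$$\sigma_m=\xi^2\Gamma^{m-L}\quad(1\le m\le L),\qquad\sigma_0=\sigma_2/\Lambda_+ .$$

**The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ do not depend on $\eta$, on $n$, or on any index.** Here $\Omega(t)$ denotes a quantity bounded below by a positive constant times $t$. In the proofs below, $o(1)$ tends to zero with $\eta$, with the same uniformity.

We write $r=(p,s)\in R^d\times R^L$. The usual base of $R^L$ is $e_1,\dots,e_L$, and $s_{\ge m}$, $s_{>m}$, $s_{\le m}$ are the corresponding coordinate projections of $s$.

**The first component.** Choose unit vectors $f_0,\dots,f_L\in R^d$ with $|(f_i,f_j)|\le\xi$ for $i\ne j$. They exist: by Hoeffding's inequality, [5], two independent normalized random sign vectors violate this condition with probability at most $2e^{-d\xi^2/2}\le2n^{-2}$. Let $F_m$ be the set of unit vectors which make the angle exactly $\xi$ with the line $Rf_m$.

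**The second component.** For $1\le m\le L$ consider the convex cone

$$K_m=\{v\in R^L:\ v_m\ge0,\ \ |v_j|\le\gamma^{m-j}v_m\ (j<m),\ \ v_j=0\ (j>m)\}.$$

For $1\le m<L$ let $E_m$ consist of all vectors

$$(8)\quad a=\pm\sigma_m\big(e^{-\xi\theta}u+\chi_m(\theta)e_L\big),\qquad u=tz+y,\qquad z=\cos\theta\;v+\sin\theta\;e_{m+1}.$$

Here $|\theta|\le\theta_0$, $v$ is a unit vector in $K_m$, $y$ lies in the span of $e_{m+2},\dots,e_L$, $t\ge0$ and $t^2+\|y\|^2=1$. We take $\chi_m(\theta)=(-\theta-\theta_1)_+$ if $m\le L-J$, and $\chi_m=0$ otherwise. Further, put

$$E_L=\{\pm\sigma_Lv:v\in K_L,\ \|v\|=1\},\qquad E_0=\{\pm\sigma_0e_2\}.$$

Every $a\in E_m$ satisfies $\|a\|\le3\sigma_m\le3\xi^2$. Finally, define

$$G_m=\big\{(\sqrt{1-\|a\|^2}\,f,\ a):f\in F_m,\ a\in E_m\big\},\qquad G^*=G_0\cup\dots\cup G_L .$$

The set $G^*$ is compact and symmetric. The example will be a finite subset of it.

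The idea is the following.- Consecutive steps in $G_m$ make $p$ oscillate along $f_m$. This multiplies the largest inner product with $G_m$ by approximately $\Lambda$.
- Therefore $G_m$ stays in use long enough to turn $s$ from $e_m$ to $e_{m+1}$. There $G_{m+1}$ takes over, and it converges about $\Lambda^2$ times faster.
- The cones make the earlier coordinates decrease together with the current one.
- The term with $\chi_m$ removes an equilibrium at $\theta=-\theta_0$. The family $G_0$ is needed only for parameters larger than $\beta$.

For $0\le m\le L$ we shall use the notation

$$X_m=|(p,f_m)|,\quad Y_m=\operatorname{dist}(p,Rf_m),\quad N_m=\max_{a\in E_m}(s,a),\quad c^{(m)}=\max_{g\in G_m}(r,g),$$

and $N=\max_mN_m$. For $1\le m\le L$ put

$$\lambda_m=\max_{v\in K_m,\ \|v\|=1}|(s,v)|,\qquad M_m^2=\lambda_m^2+\|s_{>m}\|^2,\qquad W_m=\sum_{j<m}\gamma^{m-j}|s_j| .$$

For $m<L$ define $\rho=\rho_m\ge0$ and $\psi=\psi_m\in[-\pi/2,\pi/2]$ by $\lambda_m=\rho\cos\psi$ and $s_{m+1}=\rho\sin\psi$. Put

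$$H_m^2=M_m^2-\rho^2\sin^2\big((|\psi|-\theta_0)_+\big),\qquad H_L=M_L .$$

Obviously $|s_m|\le\lambda_m\le|s_m|+W_m$ and $M_m\cos\alpha\le H_m\le M_m$.

**Lemma 2.** *The following estimates hold, (9) for $m\ge0$ and the others for $m\ge1$:*

$$(9)\quad c^{(m)}=X_m+N_m+O(\xi\|p\|),\qquad c^{(m)}\ge N_m+\tfrac12\xi\|p\|,$$

$$(10)\quad N_m\ge\tfrac23\sigma_m\|s_{\ge m}\|,\qquad c^{(m)}\ge\tfrac23\sigma_m\|(p,s_{\ge m})\|,$$

$$(11)\quad \sigma_m\chi_m(\theta)|s_L|=O(\xi^4N),\qquad N_m=\sigma_mH_m+O(\xi N),$$

$$(12)\quad N_m=\sigma_mM_m+O(\gamma N)=\sigma_m\|s_{\ge m}\|+O(\gamma N),$$

$$(13)\quad \|a_{\le j}\|\le2\gamma\sigma_{j+1}\quad\text{for }a\in E_m,\ 1\le j<m .$$

*Proof.* We have $\max_{f\in F_m}(p,f)=X_m\cos\xi+Y_m\sin\xi$ and $\sqrt{1-\|a\|^2}=1-O(\xi^4)$. This gives (9).

Clearly $N_L\ge\sigma_L|s_L|$. For $m<L$, one of the numbers $(s_m^2+\|s_{>m+1}\|^2)^{1/2}$ and $|s_{m+1}|$ is at least $\|s_{\ge m}\|/\sqrt2$. Taking $v=e_m$ in (8), with $\theta=0$ or $\theta=\theta_0$ respectively, we get the first part of (10). The second part then follows from (9).

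If $\chi_m\ne0$, then $\sigma_m|s_L|\le\xi^4\sigma_L|s_L|\le\xi^4N$. The maximum of $|(s,u)|$ over the vectors $u$ in (8) equals $H_m$. These two facts give (11).

By (10), $\sigma_mW_m\le\frac32N\sum_{i\ge1}(\gamma\Gamma)^i=O(\gamma N)$, so (12) follows from (11). Finally, $|a_i|\le e^{2\xi}\sigma_m\gamma^{m-i}$ for $i<m$, and $\gamma\Gamma<1$, which gives (13). ∎

By (10) with $m=1$, the set $G^*$ spans $R^n$.

## 5. Convergence for the Prescribed Parameter

In this section all trajectories belong to $G^*$, have $\beta_k\equiv\beta$, and never reach zero. They tend to zero by (4). A prime denotes the value after one step, and $c=c(r)$.

Suppose that a step uses $g=(\kappa f,a)\in G_m$, where $\kappa=\sqrt{1-\|a\|^2}$. Then $f$ maximizes $(p,f)$ on $F_m$, and

$$(14)\quad N_m\ge(s,a)\ge N_m-O(\xi^4\|p\|).$$

With $\ell=\beta\kappa c$ we also have

$$(15)\quad X_m'=|X_m-\ell\cos\xi|,\qquad Y_m'=|Y_m-\ell\sin\xi|,\qquad N_j'=N_j+O(\xi^4c)\ \text{ for all }j.$$

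First we describe when the family changes. The function $U$ in the next proof is of the kind used to establish period two in symmetric threshold networks, [2].

**Lemma 3.** *Either $\limsup\|r^k\|^{1/k}\le1-\Omega(\xi^4)$, or all sufficiently late steps have the following two properties. If a step uses $G_m$, then at its beginning*

$$(16)\quad N\le(\Lambda+O(\delta))N_m,\qquad\|p\|=O(N_m),\qquad c\asymp N_m .$$

*If, in addition, the preceding step used $G_i$ with $i\ne m$, then at the same moment*

$$(17)\quad N_m=(\Lambda+O(\delta))N_i,\qquad N\le(1+O(\delta))N_m .$$

*Proof.* Say that $r$ is *locked on* $m$ if

$$Y_m\le\delta N_m,\qquad|X_m-(\Lambda-1)N_m|\le\delta N_m,\qquad N\le(\Lambda+2\delta)N_m .$$

*Step 1. Reaching a locked vector.* Together with the selected vector $g=(\kappa f,a)$, the family $G_m$ contains $\bar g=(-\kappa f,a)$. Put

$$\Delta=c'-(r',\bar g)\ge0,\qquad U=\|p\|^2/\beta-c^2/2.$$

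Direct computation gives

$$(18)\quad c-c'+\Delta=(2-\beta)c-2(s,a)+2\beta\|a\|^2c$$

and

$$(\|p\|^2-\|p'\|^2)/\beta=c\big[(2-\beta)c-2(s,a)+\beta\|a\|^2c\big].$$

Hence

$$U-U'=c\Delta+\tfrac12(c'-c)^2-\beta\|a\|^2c^2 .$$

Suppose that $c\Delta+\frac12(c'-c)^2\ge\xi^2c^2$ in every step. Then $U_k-U_{k+1}\ge\frac12\xi^2c_k^2$, and since $U_k\to0$, also $U_k\ge\frac12\xi^2c_k^2$. By (9), $U_k=O(\xi^{-2}c_k^2)$, so $U_{k+1}\le(1-\Omega(\xi^4))U_k$. As $\|r^k\|\le c_k/\tau$, the first alternative of the lemma holds.

Otherwise some step has $\Delta\le\xi^2c$ and $|c'-c|\le2\xi c$. By (18), (14) and (9), in this step $c=(\Lambda+O(\xi))N_m$. Replacing $-f$ in $\bar g$ by the vector of $F_m$ which is best for $p'$, we get

$$\Delta\ge2\kappa\sin\xi\,(Y_m-\ell\sin\xi)_+ .$$

So $Y_m=O(\xi c)$. Also $\kappa X_m\cos\xi\le c$, and thus $\|p\|=O(c)$. Now (9) gives $X_m=(\Lambda-1+O(\xi))N_m$ and $N\le c$. Since $\xi=\delta^2$, the vector $r$ is locked on $m$.

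*Step 2. A step from a locked vector, in the same family.* Let $r$ be locked on $m$ and let the step use $G_m$. By (9) and (15),

$$X_m'=|(\beta-1)X_m+\beta N_m|+O(\xi N_m).$$

The map $X\mapsto|(\beta-1)X+\beta N_m|$ has the Lipschitz constant $|\beta-1|<1$ and the fixed point $(\Lambda-1)N_m$. Therefore

$$|X_m'-(\Lambda-1)N_m'|\le(|\beta-1|\delta+O(\xi))N_m\le\delta N_m' .$$

Since $\ell\asymp N_m$, we also have

$$Y_m'\le\max\{\delta N_m-\ell\sin\xi,\ \ell\sin\xi\}\le\delta N_m'$$

and

$$N'\le c+O(\xi^4c)\le(\Lambda+\delta+O(\xi))N_m\le(\Lambda+2\delta)N_m' .$$

Thus $r'$ is locked on $m$, and the step satisfies (16).

*Step 3. A step from a locked vector, in another family.* Let $r$ be locked on $i$ and let the step use $G_m$, $m\ne i$. Then $X_m\le\xi X_i+Y_i=O(\delta N_i)$. The inequality $c^{(m)}\ge c^{(i)}$, together with (9) and the bound on $N$, gives (17).

Denote the present value of $N_m$ by $\bar N$ and count the steps from this moment. At time $0$ we have $c=(1+O(\delta))\bar N$. We claim that the first $T=\lceil\xi^{-2}\rceil$ steps all use $G_m$ and have $c\le3\Lambda\bar N$.

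Suppose that this is true for the first $k$ steps, $1\le k\le T$. By (15), every $N_j$ has changed by $O(\xi^2\bar N)$, and $\|p\|=O(\bar N)$ throughout. Iterating the contraction from Step 2, at time $k$ we obtain

$$(19)\quad X_m=(\Lambda-1)\big(1-(\beta-1)^k\big)\bar N+O\big(|\beta-1|^k\delta+\xi\big)\bar N .$$

Consequently $(1+\Omega(1))\bar N\le c^{(m)}\le3\Lambda\bar N$.

The component of $p$ orthogonal to $f_m$ keeps its direction and loses $\Omega(\xi\bar N)$ of its length in each step, until this length is $O(\xi\bar N)$. After that the length remains $O(\xi\bar N)$. As $|(f_m,f_j)|\le\xi$, no $X_j$ with $j\ne m$ has increased by more than $O(\xi\bar N)$. By (9), $c^{(j)}\le(1+O(\delta))\bar N$ for $j\neq m$. So the next step uses $G_m$ too, and the claim follows.

These $T$ steps satisfy (16). After them we have $Y_m=O(\xi\bar N)$, the estimate (19) with $k=T$, and $N\le(1+O(\delta))N_m$. Hence $r$ is locked on $m$, and Steps 2 and 3 can be repeated indefinitely. ∎

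Next we describe the motion of $s$. Let $\Pi$ be the nearest point projection onto $K_m$. By Moreau's theorem, [9], $\Pi s$ is the only vector of $K_m$ for which

$$(s-\Pi s,\Pi s)=0,\qquad (s-\Pi s,v)\le0\quad\text{for all }v\in K_m.$$

If $s_m>0$, then $\lambda_m=\|\Pi s\|$, because $K_m$ is invariant under sign changes of the first $m-1$ coordinates. Moreover, $\Pi s/\lambda_m$ is the only unit vector of $K_m$ that maximizes $(s,v)$.

**Lemma 4.** *Let a step use $G_m$, $m\ge1$, and satisfy (16). Assume that $s_m\ge0$ and, if $m>1$, that $|s_{m-1}|=O(\gamma M_m)$. Then:*

1. *$s_m'>0$ and $(s'-\Pi s')_{\le m}=(s-\Pi s)_{\le m}$.*
2. *If $m<L$ and $\psi\ge-\psi_0$, then $\psi'\ge\psi$, and the ratios $\|s_{\ge i}\|/M_m$ with $i\ge m+2$ do not increase.*
3. *If $m\le L-J$, then $\psi-s_L/M_m$ increases by $\Omega(\xi\sigma_m^2)$.*

*Proof.* Write $M=M_m$. By (16) and (12), $N\asymp\sigma_mM$. By (10), $|s_j|=O(\Gamma^{m-j}M)$ for all $j$. Together with the assumption on $s_{m-1}$ this gives

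$$(20)\quad W_m=O(\gamma^2M).$$

Put $h=\beta c\sigma_m/M$. Then $h\asymp\sigma_m^2\le\xi^4$ and $\|s'-s\|\le3hM$.

If $m=L$, then $s_L\ge M-W_L>W_L$, so $(s,v)>0$ for all unit $v\in K_L$. The step is $s'=s-h\Pi s$, and assertion 1 follows from Moreau's theorem. From now on let $m<L$.

By (12) and (16), $\|s_{\ge m+2}\|\le(\Lambda^{-1}+o(1))M$, and so $\rho\asymp M$. We claim that

$$(21)\quad |\psi|\le\pi/2-\alpha/3 .$$

Otherwise $|s_{m+1}|\asymp M$, and hence $H_{m+1}=M_{m+1}\ge\|s_{>m}\|$. Then

$$H_{m+1}^2\ge M^2-\rho^2\sin^2(\alpha/3),\qquad H_m^2\le M^2-\rho^2\sin^2(2\alpha/3),$$

so that $H_{m+1}\ge(1+\Omega(\eta^{10}))H_m$. But (11) and (16) give $H_{m+1}\le(1+O(\eta^{11}))H_m$. This contradiction proves (21).

By (20) and (21), $s_m\ge\lambda_m-W_m=\Omega(\alpha M)>W_m$. Thus $s_m'>0$, and $(s,v)>0$ for all unit $v\in K_m$.

Write the selected $a$ in the form (8). By (14) and (11),

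$$(22)\quad \pm e^{-\xi\theta}(s,u)\ \text{ is within }O(\xi^4M)\text{ of its largest possible value.}$$

In particular, $\pm(s,u)\ge H_m-O(\xi M)$. Since $(s,v)>0$, we have $-(s,z)\le\rho\cos\alpha$, and by (21)

$$-(s,u)\le(M^2-\rho^2\sin^2\alpha)^{1/2}\le H_m-\Omega(\alpha^2M).$$

So the sign in (8) is positive. Also $t>0$, because $t=0$ would give $(s,u)\le\|s_{\ge m+2}\|$.

The norm of $a$ does not depend on $v$, and therefore $v=\Pi s/\lambda_m$ exactly. The vector $\hat s=\Pi s+s_{>m}$ has the norm $M$, and

$$(\hat s,u)=(s,u)\ge(1-O(\alpha^2))M.$$

Hence $\|u-\hat s/M\|=O(\alpha)$, which gives $t\asymp1$ and $\psi-\theta=O(\alpha)$.

The step subtracts from $s_{\le m}$ a multiple of $v$ which is shorter than $\Pi s$. So assertion 1 follows from Moreau's theorem, and

$$(\lambda_m',s_{m+1}')=\rho(\cos\psi,\sin\psi)-hMe^{-\xi\theta}t\,(\cos\theta,\sin\theta).$$

It follows that $\psi'-\psi$ has the sign of $\psi-\theta$, and

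$$(23)\quad |\psi'-\psi|\asymp h|\psi-\theta| .$$

For this $v$ and a given angle $\theta$ near $\psi$, the largest value in (22) is

$$\Phi(\theta)=e^{-\xi\theta}\big(\rho^2\cos^2(\psi-\theta)+\|s_{\ge m+2}\|^2\big)^{1/2},$$

and $(\ln\Phi)'(\theta)\le-\xi+\tan\big((\psi-\theta)_+\big)$. If $\psi-\theta<\xi/3$, then $\Phi(\theta-\xi^2)\ge e^{\xi^3/2}\Phi(\theta)$. By (22), the angle $\theta-\xi^2$ then cannot be admissible. Thus

$$(24)\quad \psi-\theta\ge\xi/3\qquad\text{or}\qquad\theta\le-\theta_0+\xi^2 .$$

Let $\psi\ge-\psi_0$. Then $\theta>-\theta_1$, so the first case of (24) holds and $\psi'>\psi$. Moreover $\chi_m(\theta)=0$, so for this $\theta$ the norm of $a$ does not depend on $u$. Consequently $u$ is the normalized orthogonal projection of $\hat s$ onto the span of $z,e_{m+2},\dots,e_L$. The step multiplies this projection by a number $\zeta\in(0,1)$ and leaves the rest of $\hat s$ unchanged. Hence $M'\ge\zeta M$ and $s'_{\ge m+2}=\zeta s_{\ge m+2}$, which proves assertion 2.

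Finally, let $m\le L-J$. Then $|s_L|\le N/\sigma_L=O(\xi^4M)$. By (22), $u$ differs by $O(\xi^2)$ from the normalized projection just described, so $u_L=O(\xi^2)$. As $M'=(1+O(h))M$, we get

$$s_L'/M'-s_L/M=-h\big(\chi_m(\theta)+O(\xi^2)\big).$$

In the first case of (24) we have $\psi'-\psi=\Omega(\xi h)$ by (23), while $\chi_m(\theta)\ge0$. In the second case $\chi_m(\theta)=\Omega(1)$, while $|\psi'-\psi|=O(\alpha h)$. Assertion 3 follows in both cases. ∎

**Lemma 5.** *There is a $q_1<1$, independent of $n$, such that $\limsup\|r^k\|^{1/k}\le q_1$ on every trajectory.*

*Proof.* We need to consider only the second alternative of Lemma 3. Discarding finitely many steps, we may assume that (16) and (17) always hold, and that every family which is used is used infinitely often. Let $l$ be the smallest index of such a family. Since $N_2\ge\sigma_2|s_2|=\Lambda_+N_0$, (16) shows that $l\ge1$.

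We first prove that, for all $k$,

$$(25)\quad c_k\ge\tfrac12\sigma_l\|r^k\|,\qquad\|s^k_{\le l-1}\|=O(\gamma\|r^k\|).$$

By (10), the inequality $c_k\ge\frac12\sigma_j\|r^k\|$ holds for all $k$ when $j=1$. Suppose that it holds for some $j<l$. Summing (5), we get $\sum_{i\ge k}\beta c_i\le2\Lambda\|r^k\|/\sigma_j$. Since $s^i\to0$, (13) gives

$$\|s^k_{\le j}\|\le2\gamma\sigma_{j+1}\sum_{i\ge k}\beta c_i\le4\Lambda\Gamma\gamma\|r^k\| .$$

Then (10) gives the inequality for $j+1$. This proves (25).

It is now sufficient to show that $l>L-J$. Indeed, in that case $c_k\ge\frac12\xi^2\Gamma^{-J}\|r^k\|$, and the lemma follows from (4). So suppose that $l\le L-J$.

A *run* is a maximal block of consecutive steps in one family. When considering a run of $G_m$, we may change the sign of the trajectory so that $s_m\ge0$ at its beginning.

By (25), (16) and (12), we have $\|s_{\le l-1}\|=O(\gamma M_l)$ whenever $N=O(N_l)$. Thus Lemma 4 applies to all steps in $G_l$. As $\psi_l-s_L/M_l$ is bounded, assertion 3 shows that every run of $G_l$ is finite. Hence there are infinitely many runs of $G_l$, and all runs are finite.

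Call a run of $G_m$ *regular* if it is preceded by another run and, at its beginning,

$$|s_j|\le\gamma^{m-j}|s_m|\qquad(l\le j<m).$$

All runs of $G_l$, except possibly the first, are regular. We shall show that a regular run of $G_m$ is followed by a regular run of $G_{m+1}$. This is a contradiction, because there are only finitely many families.

Consider a regular run of $G_m$. Since $e_m\in K_m$, Moreau's theorem gives $(\Pi s)_m\ge s_m$. For $j<m$, the coordinate $(\Pi s)_j$ is the number nearest to $s_j$ whose modulus is at most $\gamma^{m-j}(\Pi s)_m$. So at the beginning $(\Pi s)_j=s_j$ for $l\le j<m$. As long as these equalities hold, we have

$$(26)\quad |s_j|\le\gamma^{m-j}\lambda_m\qquad(l\le j\le m).$$

The assumption of Lemma 4 is then satisfied, by (26) if $m>l$ and by (25) if $m=l$. Assertion 1 preserves the equalities. Thus (26) holds during the run and at its end.

At the beginning of the run, (17) and (12) give

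$$(27)\quad \sigma_i\|s_{\ge i}\|\le(1+O(\gamma))\sigma_mM_m\qquad(i>m).$$

If $m<L$, the case $i=m+1$ gives $|\sin\psi|\le\|s_{>m}\|/M_m\le\Lambda^{-1}+o(1)$, so $\psi\ge-\psi_0$. By assertion 2, (27) remains valid for $i\ge m+2$ up to and including the end of the run.

Now consider the vector at the end of the run, and let $G_i$ be the next family. By (17), $N_i=(\Lambda+O(\delta))N_m$ and $N=O(N_m)$. On the other hand, (12) gives $N_j\le(1+o(1))N_m$ for $j\ge m+2$ by (27), and for $l\le j<m$ by (26). Therefore $i=m+1$.

The estimate (20) holds at this vector for the same reasons as before. Since $\lambda_{m+1}\le(s_m^2+s_{m+1}^2)^{1/2}+\gamma W_m$ and $\gamma^3=\delta$, we have

$$H_{m+1}\le M_{m+1}\le(1+O(\delta))M_m .$$

By (17) and (11), $\Gamma H_{m+1}=(\Lambda+O(\delta))H_m$. Hence

$$H_m\le\big(1-\eta^{11}+O(\eta^{12})\big)M_m<M_m .$$

This means that $|\psi|>\theta_0$, and so $\lambda_m\le|s_{m+1}|\tan\alpha\le\gamma|s_{m+1}|$. Together with (26), this shows that the next run is regular. ∎

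## 6. Exponential Acceleration

We can now prove the main result.

**Theorem 3.** *Let $0<\beta<2$, $0<\varepsilon<\min\{\beta,2-\beta\}$ and $1<\Theta<2/(2-\beta)$. There is a $q_0<1$ such that, for every sufficiently large $n$, some finite set $G$ of rank $n$ has the following properties.*

1. *$q(\tilde\beta)\le q_0$ for all $\tilde\beta$ in a neighbourhood of $\beta$, which depends on $G$.*
2. *For every $b$ in a nonempty open subset of $V$ there is a $D>0$ such that all trajectories with $r^0=b$ and $0<\beta_k\le\beta-\varepsilon$ satisfy $\|r^k\|\ge D(1-\Theta^{-2n})^k$.*
3. *$q(\tilde\beta)\ge1-\Theta^{-2n}/(2-\tilde\beta)$ for all $\tilde\beta\in[\beta+\varepsilon,2)$.*

*Proof.* Take $\eta$ so small that also $\Gamma>\Theta$. For this fixed $\eta$ the difference $n-L$ grows logarithmically. Hence $\sigma_1^2\Theta^{2n}\to0$ as $n\to\infty$. Note also that $\sigma_0<\sigma_1$.

Fix $f\in F_0$ and put $\kappa=\sqrt{1-\sigma_0^2}$. We take for $G$ a sufficiently dense finite symmetric subset of $G^*$ which contains the vectors $(\pm\kappa f,\sigma_0e_2)$. In particular, we require that $G$ spans $R^n$ and is $\xi\sigma_1$-dense in $G^*$.

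*Assertion 1.* Fix $q_0\in(q_1,1)$. We claim that some integer $i$ has the following property. For every $1/i$-dense symmetric finite subset of $G^*$, every constant parameter within $1/i$ of $\beta$, and every trajectory with $\|r^0\|=1$, there is a $k\in\{1,\dots,i\}$ with $\|r^k\|\le q_0^k$.

Otherwise choose a counterexample for each $i$. By compactness, along a subsequence all the vectors $r^k$ and $g^k$ converge. The limit is a trajectory of $G^*$ with the parameter $\beta$, and it satisfies $\|r^k\|\ge q_0^k$ for all $k$. This contradicts Lemma 5.

We may take $i$ so large that all the parameters considered lie in $(0,2)$. Let $G$ be $1/i$-dense. Applying the claim repeatedly, and using homogeneity and the monotonicity of $\|r^k\|$, we get $\|r^k\|\le q_0^{k-i}\|r^0\|$.

*Assertion 2.* Put $\Lambda_-=\Lambda(\beta-\varepsilon)<\Lambda$. Choose $0<\mu<\nu<1$, depending only on $\beta$ and $\varepsilon$, with

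$$(28)\quad \mu\Lambda\sqrt{1-\nu^2}>\nu\Lambda_- .$$

Let $P$ be the projector onto the coordinate $s_1$. By (8) and (13), $\|Pg\|=|a_1|\le2\sigma_1$ on $G$. We verify (6), with $\Lambda_-$ in place of $\Lambda$, for $\|r\|=1$ and $|s_1|\le\nu$. It is obvious if $c\ge2\Lambda\sigma_1/\mu$.

Otherwise, by (9) and the density of $G$, we have $N=O(\sigma_1)$ and $\|p\|=O(\sigma_1/\xi)=o(1)$. Then (12) gives

$$N_1=(1+o(1))\sigma_1,\qquad c\ge N_2-\xi\sigma_1\ge\big(\Lambda\sqrt{1-\nu^2}-o(1)\big)\sigma_1 .$$

If the selected vector is not in $G_1$, then $|a_1|=O(\gamma\sigma_1)$. If it is in $G_1$, then, as in (14),

$$(s,a)\ge N_1-\xi\sigma_1-O(\xi^4\|p\|)=(1-o(1))\sigma_1 .$$

By (11), the vector $u$ in (8) then satisfies $|(s,u)|\ge1-o(1)$. So $u$ is within $o(1)$ of $s$ or $-s$, and $|a_1|\le(\nu+o(1))\sigma_1$.

In both cases (6) follows from (28). Lemma 1 gives $\|r^k\|\ge D_0(1-O(\sigma_1^2))^k$ for all $b$ in the open cone $\|Pb\|>\mu\|b\|$.

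*Assertion 3.* It is sufficient to prove that $1-q(\tilde\beta)\le36\sigma_0^2/(2-\tilde\beta)$. If $2-\tilde\beta<6\sigma_0$, this follows from Theorem 1. Otherwise consider the equation

$$(29)\quad \frac{\tilde\beta\kappa^2}{2-t}+\frac{\tilde\beta\sigma_0^2}{t}=1 .$$

Its left side tends to infinity as $t\to0+$. At the point $t_0=8\sigma_0^2/(2-\tilde\beta)\le(2-\tilde\beta)/4$ it is at most

$$\tilde\beta/2+t_0+(2-\tilde\beta)/4\le1.$$

So (29) has a root $t\in(0,t_0]$. Put

$$r_\pm=\Big(\pm\frac{\tilde\beta\kappa}{2-t}\,f,\ \ \frac{\tilde\beta\sigma_0}{t}\,e_2\Big),\qquad g_\pm=(\pm\kappa f,\ \sigma_0e_2).$$

By (29), $(r_\pm,g_\pm)=1$, and this is the maximum over $G_0$. Moreover,

$$r_\pm-\tilde\beta g_\pm=(1-t)r_\mp .$$

It remains to check that no other family is selected at $r_\pm$. By (29),

$$N_0=\tilde\beta\sigma_0^2/t\le1-\tilde\beta\kappa^2/2\le1/\Lambda(\beta+\varepsilon)+\sigma_0^2 .$$

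For $j\ge1$ we have $X_j=O(\xi)$ and, by (8) and (13), $N_j\le e^{2\xi}\Lambda_+N_0$. So (9) gives

$$c^{(j)}\le\Lambda_+/\Lambda(\beta+\varepsilon)+o(1)<1.$$

Thus there is a trajectory with $\|r^k\|=(1-t)^k\|r^0\|$, and the assertion follows. ∎

**Corollary.** *For every $\beta\in(0,2)$, $\beta\ne1$,*

$$\frac4{(2-\beta)^2}\le\liminf_{n\to\infty}S_n(\beta)^{1/n}\le\limsup_{n\to\infty}S_n(\beta)^{1/n}\le\frac{80}{(2-\beta)^2}.$$

*Proof.* The last inequality is Theorem 2. For the first, apply Theorem 3 with $\varepsilon\le|\beta-1|$. Assertion 2 for $\beta>1$, or assertion 3 for $\beta<1$, gives $1-q(1)\le\Theta^{-2n}$. Hence $S_n(\beta)\ge(1-q_0)\Theta^{2n}$ for large $n$, and $\Theta$ may be taken arbitrarily close to $2/(2-\beta)$. ∎

**Remark.** For $\beta\ne1$, a factor independent of $n$ requires exponentially many directions. This is seen by combining Kahan's argument with a count of the possible choices. Each step is one of $|G|/2$ linear maps of $V$ with determinant $1-\beta$. If $\|r^k\|\le Cq^k\|r^0\|$ always holds, the unit ball is covered by $(|G|/2)^k$ preimages of the ball of radius $Cq^k$. Comparing volumes, we get

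$$|G|/2\ge|1-\beta|\,q(\beta)^{-n}.$$

In particular, for $\beta\neq1$ and large $n$, assertion 1 of Theorem 3 cannot hold for a nonsingular matrix with $n$ directions. We do not know the largest gain in that class, nor the exact base in the Corollary.

**Remark.** The acceleration in Theorem 3 concerns the factor $q$ and not the initial phase. For $b=(0,e_1)$, the inequality $\|r^k\|\le\frac12$ implies, by (4) and the Cauchy inequality,

$$\tfrac12\le2\sigma_1\sum_{i<k}\beta c_i\le2\sigma_1\sqrt{\frac{k\beta}{2-\beta}} .$$

So the first halving of this residual takes exponentially many steps, although every late halving takes, on average, a number of steps bounded independently of $n$. The value of $q_0$ given by the proof is very close to $1$, and we have not tried to improve it.
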